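\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ofo}{{}_0F_1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Reciprocity and log-concavity for the largest root distribution of non-central Wishart matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real and complex $m\times m$ non-central Wishart matrices with $n\ge m$ degrees of freedom are considered. The distribution function of the largest root is expressed as a tail integral over the non-centrality matrix, in the Loewner order. It is then shown to be log-concave in the non-centrality matrix, for every positive definite covariance. The same holds for the acceptance probability of Roy's test with $\nu\ge m$ error degrees of freedom, except for real data with $\nu=m$, where it fails. The determinantal formula conjectured by Vidunas and Takemura for the complex density with identity covariance is proved for all $m$.
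\end{abstract}

\section{Introduction}

The largest root of a non-central Wishart matrix determines the outage probability of a beamforming channel (Kang and Alouini \cite{KA}). With an estimated covariance matrix it becomes Roy's statistic in the multivariate analysis of variance. In both applications the threshold $x$ is fixed while the non-centrality varies. We study the distribution function from this side.

Let $Y$ be an $n\times m$ Gaussian matrix, $n\ge m$, with mean $V$ and independent rows of a common covariance. Put $S=Y^*Y$ and $\Lambda=V^*V$. For complex $Y$ with identity covariance, Vidunas and Takemura \cite{VT} derived differential equations for the density of the largest root of $S$ in the eigenvalues $\lambda_i$ of $\Lambda$. From the solutions they conjectured a determinantal formula, and verified it for $m\le3$. Their formula has an odd feature. The Kang--Alouini determinant contains integrals over $[0,x]$ with $\lambda_i$ as a parameter, but the conjectured one contains integrals over $[\lambda_i,\infty)$ with $x$ as a parameter. This suggests a question:
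\begin{quote}
Is the distribution function of the largest root also a distribution function in the non-centrality matrix, and what does that say about its shape?
\end{quote}

For $m=1$ the answer is known. The non-central $\chi^2$ distribution function is the integral, over larger non-centralities, of the density with two more degrees of freedom (Schroder \cite{Schroder}). This is an instance of Siegmund duality \cite{Siegmund}, which Kolokoltsov and Lee \cite{KL} study for orders defined by simplicial cones. The $\chi^2$ distribution function is also log-concave in the non-centrality (Finner and Roters \cite{FR}).

For $m\ge2$ and real data, the known series for the distribution function are hard to use; see the account in Takayama et al.\ \cite{TJKZ}. The closest results on its shape are the following. The power of Roy's test increases in each $\lambda_i$ (Roy and Mikhail \cite{RM}), and the whole vector of Wishart roots increases stochastically \cite{mono}. The power is Schur-convex in the square roots $\sqrt{\lambda_i}$ (Eaton and Perlman \cite{EP}). Pr\'ekopa's theorem \cite{Prekopa} gives log-concavity of the distribution function in the mean $V$. We have found no result on concavity in $\Lambda$ itself.

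Section \ref{sec:main} states a reciprocity formula that answers the first half of the question, and the log-concavity in $\Lambda$ that answers the second. The formula has a short proof. Most of the work goes into the log-concavity of its integrand, which we extract from Muirhead's differential system by a maximum principle. Section \ref{sec:complex} derives the conjecture of \cite{VT} from the scalar case of the reciprocity.

\section{Setting and results}

Put $\theta=\frac12$ in the real case and $\theta=1$ in the complex case, and let
\[
d=1+\theta(m-1).
\]
Let $\cP$ be the cone of positive semidefinite $m\times m$ matrices, real symmetric or Hermitian. The \emph{Loewner order} $X\le X'$ means $X'-X\in\cP$, and $X>0$ means that $X$ is positive definite. The largest root of $S$ is at most $x$ exactly when $S\le xI$.

\subsection{The Wishart densities}

Let $\Xi$ be an $n\times m$ matrix with density proportional to $e^{-\tr\Xi^*\Xi}$. For $\Sigma>0$ we write $\WW_m(n,\Sigma,\Lambda)$ for the law of
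\[
S=(V+\Xi\Sigma^{1/2})^*(V+\Xi\Sigma^{1/2}),\qquad \Lambda=V^*V .
\]
The rows have covariance $\theta\Sigma$. We always assume $n\ge m$, so that $\Lambda$ ranges over all of $\cP$. Congruence by $\Sigma^{-1/2}$ preserves the Loewner order and acts linearly on $\Lambda$. It reduces our questions to $\Sigma=I$.

We use three classical formulas \cite{Constantine,James}. The first is the gamma integral
\begin{equation}\label{eq:gamma}
\int_{\cP}e^{-\tr ZX}(\det X)^{a-d}\,dX=\Gamma_m(a)(\det Z)^{-a},\qquad Z>0,\ a>d-1 .
\end{equation}
The other two are the Laplace transform and the density of $S\sim\WW_m(n,I,\Lambda)$:
\begin{align}
\EE\,e^{-\tr ZS}&=\det(I+Z)^{-\theta n}\,e^{-\tr\Lambda Z(I+Z)^{-1}},\qquad Z\in\cP,\label{eq:laplace}\\
w_n(X,\Lambda)&=\frac{(\det X)^{\theta n-d}}{\Gamma_m(\theta n)}\,e^{-\tr X-\tr\Lambda}\,\ofo(\theta n;\Lambda X).\label{eq:density}
\end{align}
If $X=Y^*Y$, the last factor is the average of $\exp(2\operatorname{Re}\tr V^*OY)$ over orthogonal or unitary $O$. It is therefore symmetric in $\Lambda$ and $X$, and at most $\exp(2\sqrt{\tr\Lambda\tr X})$.

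\subsection{Main results}\label{sec:main}

The first theorem exchanges the threshold and the non-centrality.

\begin{theorem}\label{th:rec}
Let $n\ge m$. Put $N=n+m+1$ in the real case and $N=n+m$ in the complex case. For $\Lambda\in\cP$ and $X>0$, let $S\sim\WW_m(n,I,\Lambda)$ and $T\sim\WW_m(N,I,X)$. Then
\begin{equation}\label{eq:rec}
\Pr(S\le X)=\int_{\Omega\ge\Lambda}w_N(X,\Omega)\,d\Omega
=\EE\left[\Big(\frac{\det X}{\det T}\Big)^{\theta n}\one_{T\ge\Lambda}\right].
\end{equation}
\end{theorem}

Thus $\Lambda\mapsto\Pr(S\le X)$ is the tail function of a finite positive measure on $\cP$. For $X=xI$ and $\Lambda=yI$, the formula relates the largest root at non-centrality $y$ to the smallest root at non-centrality $x$. For $\Lambda=0$ it reduces to two known ${}_1F_1$ evaluations \cite{Constantine}, which also occur together in the exit time of a Wishart process \cite{DDMY}.

\begin{theorem}\label{th:lc}
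Let $S\sim\WW_m(n,\Sigma,\Lambda)$ be real or complex, with $n\ge m$ and $\Sigma>0$.
\begin{enumerate}
\item[(i)] For each $X>0$, the function $\Lambda\mapsto\Pr(S\le X)$ is log-concave on $\cP$. This applies in particular to the distribution function of the largest root.
\item[(ii)] Let $S_0\sim\WW_m(\nu,\Sigma_0,0)$ be independent of $S$, with $\nu\ge m$ and $\Sigma_0>0$. The function $\Lambda\mapsto\Pr(S\le S_0)$ is log-concave on $\cP$ in the complex case, and in the real case if $\nu\ge m+1$.
\item[(iii)] In the real case with $\nu=m$, the function in (ii) is log-convex and not log-concave.
\end{enumerate}
\end{theorem}

With $\Sigma_0=x\Sigma$, the function in (ii) is the acceptance probability of Roy's test with critical value $x$. Under the conditions of (ii), the matrices $\Lambda$ at which the power is at most a given value therefore form a convex set.

The map $V\mapsto V^*V$ is convex in the Loewner order, and \eqref{eq:rec} decreases in $\Lambda$. Hence (i) implies the log-concavity in $V$ given by Pr\'ekopa's theorem. Convexity of the set $\{S\le X\}$ alone does not explain (i); see Remark \ref{rem}.

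The link between the two theorems is a property of the moments of the generalized variance,
\begin{equation}\label{eq:Phi}
\Phi_{N,m}(\Lambda)=\EE(\det S)^k=\frac{\Gamma_m(\theta N+k)}{\Gamma_m(\theta N)}\;{}_1F_1(-k;\theta N;-\Lambda),
\end{equation}
where $S\sim\WW_m(N,I,\Lambda)$. The second expression \cite{Constantine,James} shows that $\Phi_{N,m}$ is an entire function of $\Lambda$.

\begin{theorem}\label{th:mom}
For every integer $N\ge m+1$ and every real $k\ge0$, the function $\Phi_{N,m}$ is log-concave on $\cP$.
\end{theorem}

The three theorems are proved in \S\ref{sec:prec}, \S\ref{sec:plc} and \S\ref{sec:pmom}, respectively.

\subsection{The conjectured determinant}

In the complex case with $\Sigma=I$, the density of the largest root is \cite{KA,VT}
\[
\frac{e^{-\lambda_1-\dots-\lambda_m}}{\{(n-m)!\}^m\prod_{i<j}(\lambda_i-\lambda_j)}\;\cR_{n,m},
\]
where
\begin{equation}\label{eq:R}
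\cR_{n,m}=\frac{\partial}{\partial x}\det\left(\int_0^x t^{n-j}e^{-t}\,\ofo(n-m+1;t\lambda_i)\,dt\right)_{i,j=1}^m .
\end{equation}
Vidunas and Takemura define functions $G_{n,j}(x,y)$ for $j\ge2$ by
\begin{align}
G_{n,2}&=n\,\ofo(n;xy)+y\,\ofo(n+1;xy)\nonumber\\
&\qquad+(x-y-n+1)\,e^y\int_y^\infty e^{-t}\,\ofo(n+1;xt)\,dt,\label{eq:G2}\\
G_{n,j+1}&=\big(-y\,\partial_y^2-(n-j+1)\,\partial_y+x+j\big)\,G_{n,j}.\label{eq:Grec}
\end{align}
The second formula below is their Conjecture 2.4.

\begin{theorem}\label{th:det}
For $n\ge1$ and $j\ge2$,
\begin{equation}\label{eq:Gint}
G_{n,j}(x,y)=e^y\int_y^\infty(t-y)^{j-1}e^{-t}\,\ofo(n+1;xt)\,dt .
\end{equation}
For $n\ge m\ge1$, put $g_1(y)=\ofo(n-m+1;xy)$ and $g_j(y)=G_{n-m+j,j}(x,y)$ for $j\ge2$. Then
\begin{equation}\label{eq:conj}
\cR_{n,m}=\frac{(n-m+1)\,x^{mn-\binom m2-1}e^{-mx}}{\prod_{l=1}^m(n-l+1)^l}\,\det\big(g_j(\lambda_i)\big)_{i,j=1}^m .
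\end{equation}
\end{theorem}

\subsection{Auxiliary operators}

Let $f$ be real analytic near $\cP$ and invariant under orthogonal or unitary conjugation. We identify it with a symmetric function of the eigenvalues $\lambda\in\RR_+^m=[0,\infty)^m$. Write $f_i=\partial_if$, $f_{ii}=\partial_i^2f$ and
\[
f_{[ij]}=\frac{f_i-f_j}{\lambda_i-\lambda_j}\qquad(i\ne j).
\]
This quotient extends analytically to $\lambda_i=\lambda_j$. Second order perturbation of the eigenvalues gives
\begin{equation}\label{eq:pert}
f(\diag\lambda+K)=f(\lambda_1+K_{11},\dots,\lambda_m+K_{mm})+\sum_{i<j}f_{[ij]}(\lambda)|K_{ij}|^2+O(|K|^3)
\end{equation}
for distinct $\lambda_i$. By continuity of the Taylor coefficients it holds for all $\lambda$. Define
\[
\DD_if=\lambda_if_{ii}+\theta Nf_i+\theta\sum_{j\ne i}\lambda_jf_{[ij]} .
\]
Part (ii) of the next lemma is Muirhead's system \cite{Muirhead} for the function \eqref{eq:Phi}.

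\begin{lemma}\label{lm:ops}
Let $N\ge m$, $k\ge0$ and $S\sim\WW_m(N,I,\diag\lambda)$.
\begin{enumerate}
\item[(i)] $\EE\,p(S)=(e^{\DD_1+\dots+\DD_m}p)(\lambda)$ for every symmetric polynomial $p$.
\item[(ii)] $(\DD_i+\lambda_i\partial_i)\Phi_{N,m}=k\,\Phi_{N,m}$ for each $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ be the $N\times m$ matrix with columns $v_i=\sqrt{\lambda_i}\,e_i$, and add a vector $\xi$ to $v_i$. By \eqref{eq:pert}, the part of $f(V^*V)$ that is quadratic in $\xi$ equals
\[
f_i|\xi|^2+2\lambda_if_{ii}(\operatorname{Re}\xi_i)^2+\sum_{j\ne i}\lambda_jf_{[ij]}|\xi_j|^2 .
\]
So the Laplacian $\Delta_i$ in the $i$th column acts at $V$ as $4\DD_i$. Averaging a polynomial over $V+\Xi$ applies $\exp(\frac14\sum\Delta_i)$ to it, which gives (i).

Now let $\phi(V)=\Phi_{N,m}(V^*V)$. The function $\det(Y^*Y)^k$ is homogeneous of degree $2k$ in each column of $Y$. Multiplying the $i$th column of $\Xi$ by $s$ therefore changes $\phi$ into $s^{2k}\phi(\dots,v_i/s,\dots)$. Differentiate at $s=1$ and use the heat equation. The result is $\frac12\Delta_i\phi=2k\phi-v_i\cdot\nabla_i\phi$, which is (ii).
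\end{proof}

\section{Proofs of the main results}

We first prove the reciprocity. In \S\ref{sec:ineq} we show that a matrix formed from Muirhead's system is positive semidefinite. This is the inequality needed for the maximum principle in \S\ref{sec:pmom}.

\subsection{Proof of Theorem \ref{th:rec}}\label{sec:prec}

The number $N$ in the theorem satisfies $\theta N=\theta n+d$. We prove a slightly more general identity, which is used again in Section \ref{sec:complex}.

\begin{proposition}\label{pr:rec}
In the setting of Theorem \ref{th:rec}, for each integer $s\ge0$,
\[
\EE\big[\det(X-S)^{\theta s}\,\one_{S\le X}\big]=\int_{\Omega\ge\Lambda}\det(\Omega-\Lambda)^{\theta s}\,w_{N+s}(X,\Omega)\,d\Omega .
\]
\end{proposition}

\begin{proof}
Take $Z>0$, and put $a=\theta s+d$ and $Z'=Z(I+Z)^{-1}$. We integrate both sides against $e^{-\tr ZX}dX$ over $\cP$. All integrands are non-negative, so the order of integration is free. By \eqref{eq:gamma} and then \eqref{eq:laplace}, the left side gives
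\[
\Gamma_m(a)(\det Z)^{-a}\det(I+Z)^{-\theta n}e^{-\tr\Lambda Z'} .
\]
By \eqref{eq:laplace} and then \eqref{eq:gamma}, the right side gives
\begin{multline*}
\det(I+Z)^{-\theta n-a}\int_{\Omega\ge\Lambda}\det(\Omega-\Lambda)^{a-d}e^{-\tr\Omega Z'}d\Omega\\
=\det(I+Z)^{-\theta n-a}\,\Gamma_m(a)(\det Z')^{-a}e^{-\tr\Lambda Z'} .
\end{multline*}
The two transforms agree, so the identity holds for almost all $X$. Both sides are continuous in $X>0$ by dominated convergence. On the left we use that $S$ has a density, and on the right the bound stated after \eqref{eq:density}.
\end{proof}

The case $s=0$ is the first equality in \eqref{eq:rec}. The second follows from \eqref{eq:density}, which gives $w_N(X,\Omega)=(\det X/\det\Omega)^{\theta n}\,w_N(\Omega,X)$.

\subsection{Inequalities for the moments}\label{sec:ineq}

Recall \cite{MOA} that $\lambda\prec\mu$ means that the two vectors have equal sums and that, for each $r$, the $r$ largest entries of $\lambda$ sum to at most those of $\mu$. A function $f$ is \emph{Schur-concave} if $\lambda\prec\mu$ implies $f(\lambda)\ge f(\mu)$. A smooth Schur-concave function has $f_{[ij]}\le0$.

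We need two cases of the preservation theorem of Proschan and Sethuraman \cite{PS}. Let $f\ge0$ be Borel and Schur-concave on $\RR_+^m$. Let $\xi_1,\dots,\xi_m$ be independent, and either Poisson with means $a_i$, or gamma with shapes $a_i$ and a common scale. Then $\EE f(\xi)$ is Schur-concave in $a$.

Pinelis \cite{Pinelis} proved a related statement for shifted Gaussian vectors. In the next proof, the use of a product formula follows Brascamp and Lieb \cite{BL}. For majorization under flows of the kind used in it, see Borcea and Br\"and\'en \cite{BB}.

\begin{lemma}\label{lm:schur}
For $N\ge m$ and $k\ge0$, the function $\Phi_{N,m}$ is Schur-concave on $\RR^m_+$.
\end{lemma}

\begin{proof}
Put $c=\theta(N-m+1)>0$ and split $\sum\DD_i=\cA+\cB$, where
\[
\cA=\sum_i(\lambda_i\partial_i^2+c\,\partial_i),\qquad
\cB=2\theta\sum_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j}\,\partial_i .
\]
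Both operators map symmetric polynomials to symmetric polynomials of lower degree. We realize their exponentials by operations that preserve non-negative Schur-concave functions.

Let $\kappa_i$ be independent Poisson variables with means $\lambda_i/t$. Given these, let $\xi_i$ be independent gamma variables with shapes $c+\kappa_i$ and scale $t$. Put $A_tf(\lambda)=\EE f(\xi)$. This is the transition operator of $m$ independent squared Bessel processes, and $A_t=e^{t\cA}$ on polynomials. It preserves Schur-concavity by the two cases quoted above.

Let $\varphi_t$ be the flow of the vector field $\cB$ in the chamber $\lambda_1>\dots>\lambda_m>0$. Along the flow, $\sum\lambda_i$ grows at the constant rate $\theta m(m-1)$, the product $\prod\lambda_i$ is constant, and
\[
\frac{d}{dt}\log\prod_{i<j}(\lambda_i-\lambda_j)=2\theta\sum_i\lambda_i\Big(\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}\Big)^2\ge0 .
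\]
So the flow exists for all $t\ge0$. For symmetric polynomials $p$ we have $p\circ\varphi_t=e^{t\cB}p$. In particular the elementary symmetric functions of $\varphi_t(\lambda)$ are polynomials in $\lambda$, and $\varphi_t$ extends continuously to the closed chamber. We extend it to $\RR^m_+$ by sorting the argument.

In the coordinates $s_r=\lambda_1+\dots+\lambda_r$ the flow reads
\[
\dot s_r=\theta r(r-1)+2\theta\sum_{i\le r<j}\frac{\lambda_i}{\lambda_i-\lambda_j}.
\]
For $q<m$ we have $\partial/\partial s_q=\partial_q-\partial_{q+1}$. If $q\ne r$, the indices $q$ and $q+1$ lie on the same side of the cut $i\le r<j$. The function $u/(u-v)$ is convex in each variable for $u>v>0$. Hence $\partial\dot s_r/\partial s_q\ge0$.

Take two solutions that start from $\lambda\prec\mu$ in the chamber. They have the same $s_m$ at all times. The differences of $s_1,\dots,s_{m-1}$ satisfy a linear system, whose matrix is the Jacobian averaged over the segment between the solutions. Its off-diagonal entries are non-negative, so the differences stay non-negative. Thus $\varphi_t(\lambda)\prec\varphi_t(\mu)$. For points of the closed chamber, add $\eps(m,m-1,\dots,1)$ to both and let $\eps\to0$.

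The Markov operator $P_tf=A_t(f\circ\varphi_t)$ on symmetric functions therefore preserves Schur-concavity. The Lie product formula, applied on symmetric polynomials of bounded degree, gives $(P_{1/r})^rp\to e^{\cA+\cB}p$ as $r\to\infty$. By Lemma \ref{lm:ops}(i), the moments of the symmetrized law $(P_{1/r})^r(\lambda,\cdot)$ converge to those of the roots of $S$ in random order. The latter law has an exponential moment, so it is determined by its moments. The convergence then extends to continuous symmetric functions of polynomial growth. Apply this to the Schur-concave function $(\lambda_1\cdots\lambda_m)^k$.
\end{proof}

Put $U=\log\Phi_{N,m}$, and define a real symmetric matrix $M(\lambda)$ by
\[
M_{ii}=U_{ii}+U_i^2+U_i,\qquad M_{ij}=\theta\,U_{[ij]}\quad(i\ne j).
\]
The system of Lemma \ref{lm:ops}(ii) becomes one vector equation,
\begin{equation}\label{eq:sys}
M(\lambda)\,\lambda+\theta N\,\nabla U(\lambda)=k\,(1,\dots,1)^T .
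\end{equation}

\begin{lemma}\label{lm:psd}
If $N\ge m+1$ and $k\ge0$, then $M(\lambda)$ is positive semidefinite for all $\lambda\in\RR_+^m$.
\end{lemma}

\begin{proof}
The off-diagonal entries are non-positive by Lemma \ref{lm:schur}. By diagonal dominance it suffices to show that the row sums $\tau_i=\sum_jM_{ij}$ are non-negative. Since $\lambda_jU_{[ij]}=\lambda_iU_{[ij]}+U_j-U_i$, equation \eqref{eq:sys} gives
\begin{equation}\label{eq:tau}
\lambda_i\tau_i=k-\theta\sum_{j=1}^mU_j-\theta(N-m)\,U_i .
\end{equation}

Introduce one more variable $\lambda_0$, and let $\widetilde U=\log\Phi_{N,m+1}(\lambda_0,\lambda)$. An extra column multiplies a Gram determinant by its squared distance from the span of the other columns. If the extra column is centered, this distance is independent of them. Hence $\widetilde U(0,\lambda)-U(\lambda)$ is constant. At $\lambda_0=0$, the equation with index $0$ in the system \eqref{eq:sys} for $\widetilde U$ reads
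\[
\theta\sum_{j=1}^m(U_j-\widetilde U_0)+\theta N\,\widetilde U_0=k .
\]
Substitution in \eqref{eq:tau} gives $\lambda_i\tau_i=\theta(N-m)(\widetilde U_0-U_i)$, that is,
\[
\tau_i=-\theta(N-m)\,\widetilde U_{[0i]}(0,\lambda).
\]
This is non-negative by Lemma \ref{lm:schur} in dimension $m+1$.
\end{proof}

\subsection{Proof of Theorem \ref{th:mom}}\label{sec:pmom}

We adapt the concavity maximum principle of Korevaar \cite{Korevaar} to the system \eqref{eq:sys}, whose domain is unbounded and has a degenerate boundary. Assume $k>0$, as $k=0$ is trivial. We use induction on $m$, starting from $\Phi_{N,0}=1$. For two vectors or matrices $a,b$ write
\[
z=\frac{a+b}2,\qquad h=\frac{a-b}2,\qquad \delta f=f(a)+f(b)-2f(z).
\]
As $U$ is continuous, it is enough to prove $\delta U\le0$ on $\cP\times\cP$. For $\eps\ge0$ put
\[
Q_\eps(a,b)=\delta U-\eps|h|^2,
\]
with the Euclidean or Frobenius norm.

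\medskip\noindent\emph{Reduction to eigenvalues.}
Let $X,X'\in\cP$ have decreasingly ordered eigenvalue vectors $a,b$. By Ky Fan's inequalities, the eigenvalue vector of $(X+X')/2$ is majorized by $z$. The Hoffman--Wielandt inequality gives $|X-X'|\ge|a-b|$. With Lemma \ref{lm:schur} we obtain
\begin{equation}\label{eq:diag}
Q_\eps(X,X')\le Q_\eps(a,b).
\end{equation}
So it suffices to prove $\delta U\le0$ on $\RR_+^m\times\RR_+^m$.

\medskip\noindent\emph{Behaviour at infinity.}
We claim that for each $\eta>0$ the set
\[
L_\eta=\{(a,b)\in\RR_+^m\times\RR_+^m:\ \delta U\ge\eta\}
\]
is compact. The function $\Psi_{N,m}=\Phi_{N,m}/\prod_i(1+\lambda_i)^k$ is the $k$th moment of the Gram determinant of the columns
\[
\frac{\sqrt{\lambda_i}\,e_i+\Xi e_i}{\sqrt{1+\lambda_i}},\qquad i=1,\dots,m .
\]
By dominated convergence it extends continuously to $[0,\infty]^m$. Suppose that $\lambda_i=\infty$ exactly for $i$ in a set $J$ of size $r$. Those columns equal $e_i$, so the Gram determinant is that of the other columns with the rows in $J$ deleted. The extension then equals $\Psi_{N-r,m-r}$ of the finite variables. In particular it is positive, and $\log\Psi_{N,m}$ is bounded. We have
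\begin{equation}\label{eq:inf}
\delta U=k\sum_i\log\frac{(1+a_i)(1+b_i)}{(1+z_i)^2}+\delta\log\Psi_{N,m},
\end{equation}
and every term of the sum is non-positive.

Suppose that a sequence in $L_\eta$ tends to infinity. Pass to a subsequence that converges in $[0,\infty]^{2m}$. Each term of the sum in \eqref{eq:inf} is bounded below along it, so $a_i\to\infty$ exactly when $b_i\to\infty$. Let $J$ be the set of these indices, of size $r\ge1$. Drop their terms from \eqref{eq:inf} and pass to the limit. We get $\delta\log\Phi_{N-r,m-r}\ge\eta$ at the limits of the remaining variables. This contradicts the induction hypothesis and proves the claim.

\medskip\noindent\emph{Conditions at a maximum.}
Suppose that $\delta U=2\eta>0$ at some pair of vectors. Let $R$ bound all coordinates on $L_\eta$. Choose $\eps>0$ with
\[
\eps mR^2<\eta,\qquad \eps R^2<\theta N .
\]
Then $Q_\eps$ exceeds $\eta$ at that pair and is less than $\eta$ outside $L_\eta$. It therefore attains its maximum at some $(a,b)\in L_\eta$, and there $h\ne0$. By \eqref{eq:diag} we may take both $a$ and $b$ decreasingly ordered, and $(\diag a,\diag b)$ maximizes $Q_\eps$ over all of $\cP\times\cP$.

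The first order conditions on the orthant are
\begin{equation}\label{eq:first}
\nabla U(a)=\nabla U(z)+\eps h-\alpha,\qquad \nabla U(b)=\nabla U(z)-\eps h-\beta,
\end{equation}
where $\alpha_i,\beta_i\ge0$ and $\alpha_ia_i=\beta_ib_i=0$. Put $\sigma=b\cdot\alpha+a\cdot\beta\ge0$. We next bound the terms of
\[
a^T(\delta M)\,b=\sum_ia_ib_i\,\delta M_{ii}+\theta\sum_{i<j}(a_ib_j+a_jb_i)\,\delta U_{[ij]} .
\]

If $a_ib_i>0$, then $\alpha_i=\beta_i=0$, and \eqref{eq:first} gives $\delta(U_i^2+U_i)=2\eps^2h_i^2$. Moving $a_i$ and $b_i$ by the same small amount gives $\delta U_{ii}\le0$. So for every $i$,
\begin{equation}\label{eq:dterm}
a_ib_i\,\delta M_{ii}\le2\eps^2R^2h_i^2 .
\end{equation}

Now let $i<j$, and suppose that $a_i,b_i>0$. With $K=e_ie_j^*+e_je_i^*$, the matrices
\[
X_t=\diag a+tK+\frac{t^2}{a_i}\,e_je_j^*,\qquad X'_t=\diag b+tK+\frac{t^2}{b_i}\,e_je_j^*
\]
lie in $\cP$ for all real $t$, and their difference is diagonal. By \eqref{eq:pert} and \eqref{eq:first},
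\[
Q_\eps(X_t,X'_t)=Q_\eps(a,b)+t^2\Big(\delta U_{[ij]}-\frac{\alpha_j}{a_i}-\frac{\beta_j}{b_i}\Big)+O(t^3).
\]
The coefficient of $t^2$ is non-positive. Multiply it by $a_ib_j+a_jb_i$ and use $\alpha_ja_j=\beta_jb_j=0$:
\begin{equation}\label{eq:oterm}
(a_ib_j+a_jb_i)\,\delta U_{[ij]}\le b_j\alpha_j+a_j\beta_j .
\end{equation}
If $a_i=0$, then $a_j=0$ by the ordering, so the left side vanishes and \eqref{eq:oterm} still holds. The same applies if $b_i=0$. Summing \eqref{eq:dterm} and \eqref{eq:oterm} gives
\begin{equation}\label{eq:second}
a^T(\delta M)\,b\le2\eps^2R^2|h|^2+\theta(m-1)\,\sigma .
\end{equation}

\medskip\noindent\emph{The contradiction.}
Take the scalar product of \eqref{eq:sys} at $a$ with $b$, of \eqref{eq:sys} at $b$ with $a$, and of \eqref{eq:sys} at $z$ with $-2z$. The three right sides sum to zero. Since $z^TM(z)z=a^TM(z)b+h^TM(z)h$, the sum can be written as
\begin{align*}
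2h^TM(z)h={}&a^T(\delta M)\,b+\theta N\,b\cdot\big(\nabla U(a)-\nabla U(z)\big)\\
&+\theta N\,a\cdot\big(\nabla U(b)-\nabla U(z)\big).
\end{align*}
By \eqref{eq:first}, the last two terms add up to $-\theta N(2\eps|h|^2+\sigma)$. With \eqref{eq:second} we conclude that
\[
2h^TM(z)h\le-2\eps(\theta N-\eps R^2)|h|^2-\theta(N-m+1)\,\sigma<0 .
\]
This contradicts Lemma \ref{lm:psd}, and Theorem \ref{th:mom} is proved.

\subsection{Proof of Theorem \ref{th:lc}}\label{sec:plc}

We may assume $\Sigma=I$, and we start with (ii). Put $A=\Sigma_0^{-1}$ and $k=\theta\nu-d$. The density of $S_0$ is proportional to $(\det X)^ke^{-\tr AX}$. Averaging \eqref{eq:rec} against it gives
\begin{equation}\label{eq:roy}
\Pr(S\le S_0)=\int_{\Omega\ge\Lambda}\rho(\Omega)\,d\Omega,
\end{equation}
where $\rho(\Omega)$ is a constant multiple of
\[
\int\det(Y^*Y)^k\exp\big(-\tr AY^*Y-|Y-W|^2\big)\,dY .
\]
Here $Y$ and $W$ are $N\times m$ matrices, with $N$ as in Theorem \ref{th:rec} and $W^*W=\Omega$. Substitute $Y=Y'B$ with $B=(I+A)^{-1/2}$. The exponent becomes $-|Y'-WB|^2-\tr\Omega(I-B^2)$, so
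\begin{equation}\label{eq:rho}
\rho(\Omega)=\text{const}\cdot e^{-\tr\Omega(I-B^2)}\,\Phi_{N,m}(B\Omega B).
\end{equation}

The conditions in (ii) say that $k\ge0$. Also $N\ge m+1$, so $\rho$ is log-concave by Theorem \ref{th:mom}. The function $\one_{\Omega\ge\Lambda\ge0}\,\rho(\Omega)$ is then log-concave in the pair $(\Lambda,\Omega)$. Marginals of log-concave functions are log-concave \cite{Prekopa}, and (ii) follows from \eqref{eq:roy}.

For (i), take $\Sigma_0=X/(\theta\nu)$ and let $\nu\to\infty$. Then $S_0\to X$ in probability, so $\Pr(S\le S_0)\to\Pr(S\le X)$ for each $\Lambda$. Log-concavity passes to pointwise limits.

In case (iii) we have $k=-\frac12$. Formulas \eqref{eq:roy} and \eqref{eq:rho} still hold. Insert
\[
(\det X)^{-1/2}=\pi^{-m/2}\int_{\RR^m}e^{-u^TXu}\,du
\]
in the expectation that defines $\Phi_{N,m}$. Then \eqref{eq:laplace} and \eqref{eq:gamma} give
\[
\Pr(S\le S_0)=\text{const}\cdot\int_{\RR^m}\frac{e^{-\tr\Lambda Z_u}\,du}{(1+|u|^2)^{N/2}(\det Z_u)^{d}},\qquad
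Z_u=I-B^2+\frac{Buu^TB}{1+|u|^2}.
\]
This is log-convex in $\Lambda$ by H\"older's inequality. It is strictly log-convex on the ray $\Lambda=tI$, because $\tr Z_u$ is not constant. The proof is complete.

\begin{remark}\label{rem}\rm
Two scalar explanations of these results fail for $m\ge2$. Take $\Sigma=I$ and $\Lambda=t\,e_1e_1^*$. Given $S_{11}$, the entry $S_{12}$ is centered Gaussian with variance $\theta S_{11}$.

First, the convex set $\{|S_{12}|\le1\}$ has probability of order $t^{-\theta}$ as $t\to\infty$. This is not log-concave in $t$, so Theorem \ref{th:lc}(i) does not extend to all convex sets.

Second, Siegmund duality on the line rests on stochastic monotonicity, and the Wishart family lacks it in the Loewner order. Suppose that $S\le S'$ almost surely, with parameters $t<t'$. The non-negative entry $(S'-S)_{22}$ has mean zero, which forces $S'_{12}=S_{12}$. But $\EE|S_{12}|^2=\theta(\theta n+t)$ depends on $t$.
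\end{remark}

\section{The complex density}\label{sec:complex}

This section proves Theorem \ref{th:det}.

\subsection{Proof of formula (\ref{eq:Gint})}

Let $f(t)=\ofo(n+1;xt)$. It satisfies
\[
tf''+(n+1)f'=xf,\qquad tf'+nf=n\,\ofo(n;xt).
\]
The first relation gives
\[
\frac{d}{dt}\Big[e^{-t}\big(tf'+(n+t)f\big)\Big]=(x-t-n+1)\,e^{-t}f .
\]
Integrate over $[y,\infty)$ and use the second relation. The first two terms of \eqref{eq:G2} are seen to equal $e^y\int_y^\infty(t-x+n-1)e^{-t}f\,dt$. Adding the third term gives \eqref{eq:Gint} for $j=2$.

For the induction step, write the right side of \eqref{eq:Gint} as $\int_0^\infty s^{j-1}e^{-s}f(y+s)\,ds$. The operator in \eqref{eq:Grec} sends $f(y+s)$ to $sf''+jf'+jf$, evaluated at $y+s$. Moreover
\[
s^{j-1}e^{-s}(sf''+jf'+jf)=s^je^{-s}f+\frac{\partial}{\partial s}\big[s^je^{-s}(f'+f)\big].
\]
The last term integrates to zero, which gives \eqref{eq:Gint} for $j+1$.

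\subsection{Proof of formula (\ref{eq:conj})}

Put $r=n-m$. In the determinant of \eqref{eq:R}, column operations replace $t^{n-j}=t^r\,t^{m-j}$ by $t^r(t-x)^{m-j}$. Reverse the order of the columns, and change $t-x$ to $x-t$. Each of these two steps contributes the sign $(-1)^{\binom m2}$. Hence $\cR_{n,m}=\partial_x\det(J_j(\lambda_i))$, where
\[
J_j(y)=\int_0^x(x-t)^{j-1}t^re^{-t}\,\ofo(r+1;ty)\,dt .
\]
These are among the auxiliary integrals of \cite{VT}. For $j\ge2$ we have $\partial_xJ_j=(j-1)J_{j-1}$. So only the derivative of the first column contributes, and that derivative is $x^re^{-x}g_1(y)$.

To the other columns we apply Proposition \ref{pr:rec} in the complex case of dimension one, with $r+1$ degrees of freedom and $s=j-1$. It states that
\[
\frac{e^{-y}}{r!}\,J_j(y)=\frac{x^{r+j}e^{-x}}{(r+j)!}\int_y^\infty(t-y)^{j-1}e^{-t}\,\ofo(r+j+1;xt)\,dt .
\]
By \eqref{eq:Gint} the integral equals $e^{-y}g_j(y)$. This accounts for the integrals over the non-centrality in the conjecture. We obtain
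\[
\cR_{n,m}=x^re^{-mx}\prod_{j=2}^m\frac{r!\,x^{r+j}}{(r+j)!}\;\det\big(g_j(\lambda_i)\big).
\]
The power of $x$ is $mr+\binom{m+1}2-1=mn-\binom m2-1$. The constant is
\[
\frac{r+1}{\prod_{i=1}^m(r+i)^{m-i+1}}=\frac{n-m+1}{\prod_{l=1}^m(n-l+1)^l}.
\]
This is \eqref{eq:conj}.

\end{document}
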